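# How many multipliers does the S-lemma for balls need? Lower bounds and applications to the smallest enclosing ball problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be an intersection of $m$ balls in $\mathbb R^n$ with nonempty interior. If $m\le n$, an S-lemma with $m$ multipliers describes all balls containing $\Omega$. We study the cost of keeping such an exact description when $m>n$. For $n\ge2$, the worst case needs exactly one further ball if $m=n+1$, and exactly $\binom n{\lfloor n/2\rfloor}$ if $m=n+2$.

Our main result also allows arbitrary linear equations among the multipliers. If certain corners of $\Omega$ generate a field of degree $2^\rho\ge4$ over the data, at least $\sqrt{\rho/(2\log_2\rho)}-n-3$ multipliers are needed. Planar examples attain this up to a factor $O(\sqrt{\log\rho})$. For $m=n+k$ with $k\ge3$ fixed, the worst case lies between the orders $n^{k/2}/\sqrt{\log n}$ and $n^k$.

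These bounds concern exact polyhedral descriptions of the enclosing balls. For the smallest enclosing ball itself, exact comparison of its squared radius with a rational number is as hard as the sum-of-square-roots problem, already for $m=n+1$.

## 1. Introduction

Let $g_i(x)=x^Tx-2a_i^Tx+\theta_i$, $i=1,\ldots,m$, and assume throughout that
$$\Omega=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\ldots,m\}$$
has nonempty interior. We call $g(x)=x^Tx-2a^Tx+\theta$ *enclosing* if $g\le0$ on $\Omega$. The smallest enclosing ball (SEB) problem seeks the enclosing function with the least squared radius $r^2=\|a\|^2-\theta$. The known formulas for it rest on the S-lemma
$$g\text{ is enclosing}\iff -g+\sum_{i=1}^m\mu_ig_i\ge0\text{ on }\mathbb R^n\text{ for some }\mu\ge0.\tag{1}$$
When (1) holds for all $g$, the SEB problem is a convex quadratic program over a simplex. When it fails, one may try to restore it with further multipliers. How many are needed?

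For $m=1$, (1) is the classical S-lemma [16]. Beck [4, 5] proved it for $m\le n-1$ and then for $m\le n$. Nguyen and Nguyen [14] studied the joint range $G(\mathbb R^n)$ of $G=(-g,g_1,\ldots,g_m)$ and the union $G(\mathbb R^n)^\bullet$ of its chords. They obtained (1) when the vectors $a_i-a$ have rank less than $n$, or rank $n=m$. They asked how large $m$ can be while the SEB problem remains tractable, and whether NP-hardness begins exactly at rank $n$ and $m>n$. Xia, Yang and Wang [20] had shown that the problem is NP-hard in general and polynomially solvable when $n$ or $m-n$ is fixed.

Counting multipliers leads to the extension complexity $\operatorname{xc}(R)$ of a polyhedron $R$, the least number of inequalities of a polyhedron that projects onto $R$. Strong lower bounds are known for particular combinatorial polytopes; see [15] and its references. For generic polytopes one counts parameters [7, 11], which gives the square root of the transcendence degree of the vertex coordinates. Here that is at most $\sqrt{m(n+1)}$. We use algebraic degree instead, adapting an idea from algebraic complexity due to Heintz and Sieveking [8] and Shoup and Smolensky [18]. Square roots of primes were also used by Lokam [13] for matrix rigidity and by Lee and Wei [12] for square root rank.

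We consider two quantities, defined precisely in Section 2. The first, $\nu(\Omega)$, is the least number of enclosing functions that can replace $g_1,\ldots,g_m$ so that (1) holds for all $g$. For $n\ge2$, its largest value is $n+2$ when $m=n+1$, and $n+2+\binom n{\lfloor n/2\rfloor}$ when $m=n+2$ (Theorem 2).

The second, $\ell(\Omega)$, counts multipliers that may be tied by linear equations with arbitrary real coefficients. It is at most $4\binom mn$ for $m>n$ (Theorem 1). Our main result, Theorem 3, bounds $\ell(\Omega)$ from below for each individual instance, in terms of the field generated by certain corners. It implies that the worst-case value is polynomial in $n$ exactly when $m-n$ stays bounded (Theorem 4).

Finally, Theorem 5 shows that extending exact polynomial-time solvability in the bit model from $n$ to $n+1$ balls would put the sum-of-square-roots problem in P.

## 2. On the multiplier sets of $\Omega$

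Let $\mathcal H$ be the $(n+2)$-dimensional space of functions $h(x)=h_0x^Tx-2a^Tx+\theta$. We call $h$ *monic* if $h_0=1$, and put $\hat h(x,y)=h_0y-2a^Tx+\theta$.

**Definition 1.** A *multiplier set* is a convex set $M$ of enclosing functions with the following property: for each enclosing $g$ there are $h\in M$ and $t\ge0$ such that $-g+th\ge0$ on $\mathbb R^n$.

- $\nu(\Omega)$ is the least $q$ such that some multiplier set is the convex hull of $q$ functions.
- $\ell(\Omega)$ is the least $q$ such that some multiplier set is an affine image of a set $\{\mu\in\mathbb R^q_+:A\mu=b\}$.

Clearly $\ell(\Omega)\le\nu(\Omega)$, and (1) says that $\operatorname{conv}\{g_1,\ldots,g_m\}$ is a multiplier set. The coefficients in Definition 1 may depend on $\Omega$ in any way.

We use the following subsets of $\mathbb R^{n+1}$:
$$E=\{(x,y):y\ge x^Tx\},\qquad U=\operatorname{int}E,\qquad Q=\{\hat g_1\le0,\ldots,\hat g_m\le0\},$$
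$$\hat\Omega=Q\cap\partial E=\{(x,x^Tx):x\in\Omega\},\qquad D=\operatorname{conv}(Q\setminus U).$$
The map $(-\hat g,\hat g_1,\ldots,\hat g_m)$ sends $\partial E$ onto $G(\mathbb R^n)$ and $E$ onto $G(\mathbb R^n)^\bullet$. The set $Q\cap E$ is the usual convex relaxation of $\hat\Omega$. It is bounded, because its points satisfy $x\in\Omega$ and $0\le y\le2a_1^Tx-\theta_1$.

The geometry in the next two lemmas is known from reverse convex programming [9, 17]. We prove the forms that we need.

**Lemma 1.** *Let $R$ be convex with $R\cap E=\operatorname{conv}\hat\Omega$. Then*
$$M(R)=\{h\text{ monic}:\hat h\le0\text{ on }R\}$$
*is a multiplier set. One may take $R=D$. If $R$ is a polyhedron, then $\ell(\Omega)\le\operatorname{xc}(R)+1$.*

*Proof.* Let $g$ be enclosing. The convex set $C=\{p\in E:\hat g(p)>0\}$ is disjoint from $R$. So some nonconstant affine function is nonpositive on $R$ and nonnegative on $C$. For each $x$, the set $C$ contains $(x,y)$ for all large $y$, so the coefficient of $y$ is positive. After scaling, the function is $\hat h$ with $h\in M(R)$.

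Now $h(x)<0$ implies $g(x)\le0$, and $h<0$ on the interior of $\Omega$. By continuity, $h(x)\le0$ implies $g(x)\le0$. The classical S-lemma supplies $t$.

Next, $\operatorname{conv}\hat\Omega\subset D\cap E$ and $D\cap\partial E=\hat\Omega$. Let $p\in U$ be a convex combination $\sum\lambda_jp_j$ of points of $Q\setminus U$. Each segment $[p,p_j]$ contains a point $p_j'=p+\tau_j(p_j-p)\in\hat\Omega$ with $\tau_j>0$. Since $\sum(\lambda_j/\tau_j)(p_j'-p)=0$, we get $p\in\operatorname{conv}\hat\Omega$.

Finally, by Farkas' lemma, the affine functions nonpositive on a full-dimensional polyhedron $R$ form a linear image of a cone $\{\lambda\in\mathbb R_+^{\operatorname{xc}(R)+1}:A\lambda=0\}$. Being monic is one more linear equation. ∎

**Lemma 2.** *If $Q$ has no vertex, then (1) holds for all $g$. If $Q$ has a vertex, let $S$ be the union of its edges. Then every affine function that is nonpositive on $S\setminus U$ is bounded above on $Q$ and nonpositive on $D$.*

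*Proof.* If $Q$ has no vertex, each point of the bounded set $Q\cap E$ lies on a line in $Q$, and hence on a chord of $\hat\Omega$. So Lemma 1 applies to $R=Q$. By Farkas' lemma, each $h\in M(Q)$ is a convex combination of the $g_i$ minus a nonnegative constant. This gives (1).

Suppose that $Q$ has a vertex and $\varphi\le0$ on $S\setminus U$. Every unbounded edge eventually leaves $U$, so $\varphi$ does not increase along it. Thus $\varphi$ attains its maximum on $Q$.

Let $p\in Q$ with $\varphi(p)>0$. The optimal face contains no unbounded edge, so it is bounded. Therefore $Q\cap\{\varphi\ge\varphi(p)\}$ is a polytope. Its vertices lie in $S$ and have $\varphi>0$, so they lie in $U$. By convexity, $p\in U$. ∎

**Theorem 1.** *If $m>n$, then $\ell(\Omega)\le4\binom mn$.*

*Proof.* If $Q$ has no vertex, then $\ell(\Omega)\le m$. Otherwise $Q$ has at most $\binom mn$ edges. Removing $U$ from an edge leaves at most two segments or rays, and nonpositivity on each of them takes two linear inequalities. By Lemma 2, $M(D)$ is a polyhedron with at most $4\binom mn$ inequalities. It contains no line, since $\Omega$ has interior points. So it is affinely isomorphic to its set of slack vectors, which has the required form. ∎

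Our examples come from polytopes. For a polytope $P=\{u\in\mathbb R^n:b_i^Tu\le1,\ i=1,\ldots,m\}$ and $T>0$, put
$$\Omega(P,T)=\{x:x^Tx+2b_i^Tx-T\le0,\ i=1,\ldots,m\},$$
$$z(u)=\sqrt{1+T\|u\|^2},\qquad x_u=\frac{Tu}{1+z(u)}.$$
Write the members of $\mathcal H$ as $h(x)=\gamma(T+x^Tx)-\alpha(T-x^Tx)-2\beta^Tx$, so that $h_0=\alpha+\gamma$.

**Lemma 3.** *The map $u\mapsto x_u$ is a homeomorphism of $P$ onto $\Omega(P,T)$, and*
$$h(x_u)=\frac{2T}{1+z(u)}\big(\gamma z(u)-\alpha-\beta^Tu\big).\tag{2}$$
*A monic $h$ lies in $M(D)$ if and only if $\gamma z\le\alpha+\beta^Tu$ holds on*
$$\Pi=\operatorname{conv}\{(u,z(u)),\,(u,-1):u\text{ a vertex of }P\}.$$

*Proof.* Since $P$ is bounded, $\max_ib_i^Tx>0$ for $x\ne0$. Hence $\Omega(P,T)$ lies in the open ball $x^Tx<T$. On that ball, $x\mapsto2x/(T-x^Tx)$ is inverse to $u\mapsto x_u$ and turns the $i$th constraint into $b_i^Tu\le1$. Formula (2) follows from $\|x_u\|^2=T(z(u)-1)/(z(u)+1)$.

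Here $Q$ is a cone with apex $(0,T)\in U$. Its edges have directions $(u,-2)$, for the vertices $u$ of $P$, and leave $U$ at $(x_u,\|x_u\|^2)$. By Lemma 2, $h\in M(D)$ exactly when $h(x_u)\le0$ and $\hat h$ does not increase in the direction $(u,-2)$, for every vertex $u$. The second condition reads $-\gamma\le\alpha+\beta^Tu$. ∎

**Example 1.** Let $\Delta_d=\{u\in\mathbb R^d_+:\sum u_j\le1\}$. For $n=n_1+\cdots+n_k$ with all $n_i\ge1$, define
$$P(n_1,\ldots,n_k)=\Delta_{n_1}\times\cdots\times\Delta_{n_k}-o,\qquad o=(2^{-3},2^{-4},\ldots,2^{-n-2})^T.$$
This polytope has the origin in its interior, $n+k$ facets and $\prod(n_i+1)$ vertices. The vertices have distinct norms. Indeed, for $v\in\{0,1\}^n$ we have $\|v-o\|^2=\|v\|^2-2o^Tv+\|o\|^2$, where $\|v\|^2$ is an integer and $2o^Tv\in[0,\frac12)$ determines $v$.

## 3. The number $\nu(\Omega)$ for $n+1$ and $n+2$ balls

We need a standard fact about products of two simplices.

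**Lemma 4** ([3], [6, Section 6.2]). *Every triangulation of $\Delta_p\times\Delta_q$ without new vertices has $\binom{p+q}p$ maximal simplices. For disjoint nonempty index sets $I,J$ and real numbers $\kappa_{ij}$, the polyhedron*
$$\{X:X_j-X_i\ge\kappa_{ij},\ i\in I,\ j\in J\}$$
*has at most $\binom{|I|+|J|-2}{|I|-1}$ minimal faces. These are the lines on which the tight pairs form a connected graph on $I\cup J$.*

**Theorem 2.** *Let $n\ge2$. The largest value of $\nu(\Omega)$ is $n+2$ for $m=n+1$, and $n+2+\binom n{\lfloor n/2\rfloor}$ for $m=n+2$. Both values are attained with rational data.*

*Proof.* **Upper bounds.** By Lemma 2 we may assume that $Q$ has a vertex. The affine functions nonpositive on $D$ then form a pointed polyhedral cone $\mathcal V$. Call an extreme ray of $\mathcal V$ a *cut* if its functions are positive somewhere on $Q$.

A cut is positive at some vertex $(x,y)\in U$ of $Q$ and nonpositive at $(x,x^Tx)$. So it is spanned by $\hat h$ with $h$ monic. The other extreme rays are nonnegative combinations of the $\hat g_i$ and $-1$. By Lemma 1, the convex hull of the $g_i$ and the monic cuts is a multiplier set. It remains to count cuts.

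If $m=n+1$, then $Q$ is a simplicial cone. A cut exists only if the apex lies in $U$. It then vanishes at the $n+1$ points where the edges leave $U$, so it is unique. This is the cut of Tuy [19] and Balas [2].

Let $m=n+2$. The slacks $s_i=-\hat g_i$ identify $Q$ with $\{s\in\mathbb R_+^{n+2}:c^Ts=b\}$, where $c\ne0$, $\sum c_i=0$ and $b\ge0$.

*Case $b=0$.* We may assume that the apex $s=0$ lies in $U$. A cut is spanned by $1-w^Ts$, with $w$ determined modulo $\mathbb Rc$. The edges have directions $e_i/c_i-e_j/c_j$ for $c_i>0>c_j$, and $e_l$ for $c_l=0$.

Put $X_i=-w_i/c_i$ when $c_i\ne0$. By Lemma 2, membership in $\mathcal V$ takes the form $X_j-X_i\ge\kappa_{ij}$ and $w_l\ge\kappa_l$, for suitable constants. Cuts correspond to the minimal faces of this system. Lemma 4 bounds their number by $\binom n{\lfloor n/2\rfloor}$.

*Case $b>0$.* Each affine function is uniquely of the form $-w^Ts$. The vertices of $Q$ are $(b/c_i)e_i$ for $c_i>0$, and each edge is supported on two coordinates. Let $I$ index the vertices in $U$, and let $J$ be its complement in $\{1,\ldots,n+2\}$.

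For $i\in I$ and $j\in J$, the edge with support $\{i,j\}$ leaves $U$ at a positive multiple of $\kappa_{ij}e_i+e_j$, where $\kappa_{ij}\ge0$. Every cut lies in the open set where $w_i<0$ for some $i\in I$. On that set, Lemma 2 shows that $\mathcal V$ is given by
$$\kappa_{ij}w_i+w_j\ge0\qquad(i\in I,\ j\in J).$$
Indeed, these inequalities force $w_j\ge0$ on $J$, and the remaining edge conditions follow.

We have $\kappa_{ij}=0$ only when $j$ indexes a vertex on $\partial E$, and then this holds for all $i\in I$. Every cut has $w_j=0$ for such $j$, so we delete these indices from $J$. The indices with $c_j<0$ remain.

Now a cut has $w_j>0$ on $J$. It has $w_i<0$ throughout $I$, since a nonnegative $w_i$ could be perturbed in both directions. Its tight pairs form a connected graph, since otherwise one component could be rescaled. Lemma 4, applied to $X=\log|w|$ and the constants $\log\kappa_{ij}$, again gives at most $\binom n{\lfloor n/2\rfloor}$ cuts.

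**Lower bounds.** Call an enclosing $g$ *rigid* if no other monic function vanishes on $\Omega\cap\{g=0\}$. Suppose that $-g+\sum\mu_jh_j\ge0$ with $\mu\ge0$ and all $h_j$ enclosing. Then $\mu\ne0$, and each $h_j$ with $\mu_j>0$ vanishes on $\Omega\cap\{g=0\}$. Thus $\nu(\Omega)$ is at least the number of rigid functions.

Take $\Omega(P,T)$ with $P=P(n)$ or $P=P(\lfloor n/2\rfloor,\lceil n/2\rceil)$. Each $g_i$ is rigid, because $n\ge2$ and $\Omega$ contains an open piece of its sphere.

As functions of $T$, the heights $z(u)$ of the vertices have distinct branch points, so they are linearly independent. We can therefore choose a rational $T>0$ at which no minimal affine dependence among the vertices also holds among their heights. The concave envelope of these heights then induces a triangulation of $P$.

Let $\alpha+\beta^Tu$ be the affine piece of the envelope on one maximal simplex. Since $z$ is convex, this piece dominates $z$ on $P$. In particular $\alpha\ge1$. By (2), the function with coefficients $\alpha,\beta$ and $\gamma=1$ is a positive multiple of an enclosing function. That function is rigid, because vanishing at the points $x_u$ for the $n+1$ vertices of the simplex determines $\alpha,\beta$ from $\gamma$.

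Different simplices give different functions, and none equals a $g_i$, for which $\gamma=0$. The number of simplices is $1$ in the first case and $\binom n{\lfloor n/2\rfloor}$ in the second. ∎

## 4. A lower bound for $\ell(\Omega)$

For $n+2$ balls, linear equations among the multipliers reduce the exponential count of Theorem 2 to $O(n^2)$. We now show how far this saving can go.

**Definition 2.** A point $v\in\Omega$ is a *lone corner* if, for some set $I$ of $n$ indices, the spheres $\{g_i=0\}$, $i\in I$, have exactly two common points $v,v'$, and $v'\notin\Omega$.

Let $K$ be the field generated over $\mathbb Q$ by the $\theta_i$ and the entries of the $a_i$. In Definition 2 the centers $a_i$, $i\in I$, are necessarily affinely independent. So the equations $\hat g_i=0$, $i\in I$, define a line over $K$. The midpoint of its two intersections with $\partial E$ is also defined over $K$. We may thus write the line as
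$$p_v(\tau)=p_v+\tau d_v,\qquad p_v,d_v\in K^{n+1},$$
where $v$ and $v'$ correspond to $\tau_v>0$ and $-\tau_v$, and $\tau_v^2\in K$. The coordinates of all lone corners therefore generate an extension of $K$ whose degree is a power of two. We denote this degree by $2^{\rho(\Omega)}$.

**Lemma 5.** *Let $M$ be a multiplier set, $v$ a lone corner and $|\tau|<\tau_v$. Then $\hat h(p_v(\tau))>0$ for some $h\in M$.*

*Proof.* Put $p=p_v(\tau)\in U$. The functions $\hat g_i$, $i\in I$, vanish at $p$ and are nonpositive on $\hat\Omega$. Their only common zero in $\hat\Omega$ is $p_v(\tau_v)$. Hence $p\notin\operatorname{conv}\hat\Omega$.

Choose an affine function that is positive at $p$ and nonpositive on $\hat\Omega$. Add a large multiple of some $\hat g_i$, $i\in I$, and normalize. This gives an enclosing $g$ with $\hat g(p)>0$. Take $h$ and $t$ from Definition 1. The affine function $t\hat h-\hat g$ is nonnegative on $\partial E$, and hence on its convex hull $E$. So $\hat h(p)>0$. ∎

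The next lemma is a form of the dimension argument of [18].

**Lemma 6.** *Let $\tau_1,\ldots,\tau_\rho$ be real numbers whose $2^\rho$ subproducts are linearly independent over $K$. Suppose that $\tau_j=F_j(\xi)/G_j(\xi)$ for one point $\xi\in\mathbb R^s$ and polynomials $F_j,G_j$ over $K$ of degree at most $d$. Then $2^\rho\le(\rho d+1)^s$.*

*Proof.* For $J\subset\{1,\ldots,\rho\}$, let $\Phi_J=\prod_{j\in J}F_j\prod_{j\notin J}G_j$. Then $\Phi_J(\xi)$ is $\prod_{j\in J}\tau_j$ times a nonzero number independent of $J$. So the $2^\rho$ polynomials $\Phi_J$ are linearly independent over $K$. They have degree at most $\rho d$ in $s$ variables. ∎

Together these lemmas give our main theorem.

**Theorem 3.** *If $\rho=\rho(\Omega)\ge2$, then*
$$\ell(\Omega)\ge\sqrt{\frac{\rho}{2\log_2\rho}}-n-3.$$

*Proof.* Put $\ell=\ell(\Omega)$. Let $M=\pi(\{\mu\in\mathbb R^\ell_+:A\mu=b\})$ be a multiplier set, with $\pi$ affine. We may assume that $\tilde A=(A,-b)$ has at most $\ell+1$ rows. Define
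$$C=\{c\in\mathbb R_+^{\ell+1}:\tilde Ac=0\},$$
and let $H:\mathbb R^{\ell+1}\to\mathcal H$ be the linear map with $H(\mu,1)=\pi(\mu)$. Each member of $H(C)$ is a limit of positive multiples of members of $M$, so it is nonpositive on $\Omega$. List the entries of $\tilde A$ and $H$ in a vector $\xi\in\mathbb R^s$. Then
$$s\le(\ell+1)(\ell+n+3).$$

Fix a lone corner $v$. By Lemma 5, for each $\tau$ with $|\tau|<\tau_v$ there is an extreme ray $\mathbb R_+c$ of $C$ such that $h=Hc$ satisfies $\hat h(p_v(\tau))>0$. There are finitely many extreme rays, so one of them works along a sequence $\tau\uparrow\tau_v$. Since $h(v)\le0$, the function $\hat h$ vanishes at $p_v(\tau_v)$, although not on the whole line. Therefore
$$\tau_v=\frac{\hat h(p_v)}{\hat h(p_v)-\hat h(p_v+d_v)}.\tag{3}$$
The numerator and denominator are linear forms over $K$ in the coefficients of $h$.

The columns of $\tilde A$ in the support of $c$ have a one-dimensional kernel. By Cramer's rule, $c$ is proportional to a vector whose nonzero entries are signed minors of $\tilde A$ of order at most $\ell$. So (3) expresses $\tau_v$ as a quotient of two polynomials in $\xi$ over $K$, each of degree at most $\ell+1$.

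Choose $\rho$ of the numbers $\tau_v$ that generate the extension of degree $2^\rho$. Their subproducts form a basis over $K$, and Lemma 6 gives
$$\rho\le(\ell+n+3)^2\log_2\big(\rho(\ell+1)+1\big).$$
If $\ell+1\ge\sqrt\rho$, the theorem is immediate. Otherwise $\rho(\ell+1)+1\le\rho^{3/2}+1\le\rho^2$, and it follows from the last display. ∎

By Lemma 1, the same bound, less one, holds for $\operatorname{xc}(R)$ whenever $R$ is a polyhedron with $R\cap E=\operatorname{conv}\hat\Omega$. Thus it also limits all ways of making the relaxation $Q\cap E$ exact with linear inequalities and auxiliary variables.

To compute $\rho$ we use a standard fact: the square roots of $N$ nonzero elements of $K$ generate an extension of degree $2^N$ if no nonempty subproduct of these elements is a square in $K$.

**Corollary 1.** *Suppose that the $m(n+1)$ data are algebraically independent over $\mathbb Q$, as they are outside a set of measure zero. Then $\rho(\Omega)$ is the number $N$ of lone corners. Hence $\ell(\Omega)\ge\sqrt{N/(2\log_2N)}-n-3$ if $N\ge2$.*

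*Proof.* Regard the data as indeterminates. Let $K_0$ be generated by the entries of the $a_i$ and the differences $\theta_i-\theta_1$, so that $K=K_0(\theta_1)$.

Let $v$ be a lone corner with index set $I$. The midpoint $o_I$ of $v,v'$ is the point of $\operatorname{aff}\{a_i:i\in I\}$ at which the $g_i$, $i\in I$, agree. It is defined over $K_0$, and so is a normal vector to that hyperplane. Hence $\tau_v^2$ can be taken to be a nonzero $K_0$-multiple of
$$\|v-o_I\|^2=-g_i(o_I)=c_I-\theta_1,\qquad c_I\in K_0.$$
This rational function involves only the balls in $I$. It changes when a constant is added to all $\theta_i$, so by symmetry it depends on each $\theta_i$ with $i\in I$. Thus different sets $I$ give different $c_I$. A nonempty product of distinct factors $c_I-\theta_1$, times a nonzero constant, is not a square in $K_0(\theta_1)$. ∎

Short rational data can be almost as bad.

**Lemma 7.** *There is a constant $B_0$ with the following property. If $B\ge B_0$ is an integer and $C_1,\ldots,C_N$ are distinct integers in $[1,B]$, then for some integer $t\in[1,B^5]$ the numbers $\sqrt{1+tC_j}$ generate a field of degree at least $2^{N/3}$ over $\mathbb Q$.*

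*Proof.* Let $\mathcal P$ be the set of primes in $(B,B^2]$. By Mertens' theorem, $\lambda=\sum_{p\in\mathcal P}1/p$ tends to $\ln2$.

Choose $t$ uniformly in $\{1,\ldots,B^5\}$ and fix $j$. A prime $p\in\mathcal P$ divides $1+tC_j$ exactly once with probability $1/p-1/p^2+O(B^{-5})$. Two distinct primes $p,q\in\mathcal P$ both divide it with probability at most $1/(pq)+B^{-5}$. By Bonferroni's inequality, some $p\in\mathcal P$ divides it exactly once with probability at least
$$\lambda-\lambda^2/2-O(1/B),$$
which exceeds $1/3$ for large $B$.

So for some $t$ this happens for at least $N/3$ indices $j$. No $p\in\mathcal P$ divides both $1+tC_j$ and $1+tC_l$ for $j\ne l$, since it would divide $C_j-C_l$. Hence no nonempty subproduct of the selected numbers is a square. ∎

Let $\ell(n,m)$ denote the largest value of $\ell(\Omega)$ for $m$ balls in $\mathbb R^n$.

**Theorem 4.** *For $1\le k\le n$ there are $n+k$ balls in $\mathbb R^n$, given by rational numbers of $O(n)$ bits each, with $\rho(\Omega)\ge\frac13(\lfloor n/k\rfloor+1)^k$. Consequently:*

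*(i) For each fixed $k\ge3$ there is $c_k>0$ such that, for large $n$,*
$$c_k\frac{n^{k/2}}{\sqrt{\log n}}\le\ell(n,n+k)\le4\binom{n+k}k.$$

*(ii) $\ell(n,2n)\ge2^{n/2-O(\log n)}$.*

*(iii) For a sequence $m(n)>n$, the numbers $\ell(n,m(n))$ are bounded by a polynomial in $n$ if and only if $m(n)-n$ is bounded.*

*Proof.* In any $\Omega(P,T)$, each vertex $u$ of $P$ gives a lone corner $x_u$. To see this, take $n$ linearly independent $b_i$ with $b_i^Tu=1$. The common points of their spheres lie on $\mathbb Ru$, and they are $Tu/(1\pm z(u))$. The point with the minus sign has squared norm greater than $T$, so it is not in $\Omega(P,T)$.

Take $P=P(n_1,\ldots,n_k)$ with all $n_i\ge\lfloor n/k\rfloor$. By Example 1, the numbers $C_u=4^{n+2}\|u\|^2$ are distinct positive integers not exceeding $n4^{n+2}$. Choose $t$ by Lemma 7 and put $T=4^{n+2}t$. Then $K=\mathbb Q$, and $x_u$ generates $\mathbb Q(\sqrt{1+tC_u})$. This proves the first assertion.

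Theorems 1 and 3 now give (i) and (ii). Repeating a ball shows that $\ell(n,m)$ is nondecreasing in $m$. If $m(n)-n$ is unbounded, then for every $k\ge3$ the lower bound in (i) applies to $\ell(n,m(n))$ for infinitely many $n$. With Theorem 1, this proves (iii). ∎

The square root in Theorem 3 cannot be replaced by a higher power of $\rho$.

**Example 2.** Choose $N\ge3$ rational points $(s_j,t_j)$ with $t_j>0$ on the circle $(s-1)^2+t^2=4$, with both signs occurring among the $s_j$. Let $P=\operatorname{conv}\{(s_j,\pm t_j)\}$. Its vertices have the $N$ distinct squared norms $3+2s_j$. After clearing denominators, Lemma 7 gives an integer $T$ with $\rho(\Omega(P,T))\ge N/3$.

The points $\big(s_j,\sqrt{1+T(3+2s_j)}\big)$ lie on a concave arc of a parabola. Let $P'$ be their convex hull. The polytope of Lemma 3 is
$$\Pi=\{(u,z):u\in P,\ -1\le z\le z'\text{ for some }z'\text{ with }(u_1,z')\in P'\}.$$
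Indeed, the right side is convex and contains the generators of $\Pi$. Between two consecutive abscissae $s_j$, it is the convex hull of eight of them.

A polygon with $q$ vertices on a circle has extension complexity at most $24\sqrt q$ [11]. By projective invariance this also applies to $P'$. Hence $\operatorname{xc}(\Pi)\le24\sqrt{2N}+24\sqrt N+2$. Lemma 3 and the Farkas argument of Lemma 1 give
$$\ell(\Omega(P,T))\le58\sqrt N+3\le101\sqrt\rho+3.$$
So Theorem 3 is attained up to a factor $O(\sqrt{\log\rho})$, already in the plane.

## 5. Applications to the smallest enclosing ball problem

If $-g+th\ge0$, the ball of $h$ lies in the ball of $g$. Every multiplier set $M$ therefore gives
$$r^2=\min\{\|a\|^2-\theta:\ x^Tx-2a^Tx+\theta\in M\}.\tag{4}$$
For $M=\operatorname{conv}\{g_1,\ldots,g_m\}$, this is the program of [4] and [14, Theorem 3]. By Theorem 4, programs obtained in this way from polyhedral multiplier sets need superpolynomially many variables in $n$, in the worst case, once $m-n$ is unbounded.

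For $m\le n$ and rational data, (4) has a rational value that can be computed exactly in polynomial time [10]. For $m=n+1$, one further ball restores the formula, but that ball may be irrational. We now show that the resulting difficulty belongs to the SEB problem itself, whatever method is used.

**Lemma 8.** *Let $\xi_1,\ldots,\xi_n$ be a basis of $\mathbb R^n$ with $\sum\|\xi_j\|\le\frac12$, and let $\eta_1,\ldots,\eta_n$ be the dual basis. Define $w$ by $w^T\xi_j=\|\xi_j\|$ for all $j$. Suppose that $\|w\|^2\ge3$ and that $w$ is a nonnegative combination of the $\xi_j$. Then the intersection of the $n+1$ balls*
$$x^Tx\le1,\qquad x^Tx-2\eta_j^Tx\le1\quad(j=1,\ldots,n)$$
*has smallest enclosing radius $r$ with $r^2=1-\|w\|^{-2}$.*

*Proof.* Let $x\in\Omega$, and put $\delta=(1-x^Tx)/2\ge0$ and $t_j=\eta_j^Tx$. Then $t_j\ge-\delta$, so $t_j\ge|t_j|-2\delta$. Since $x=\sum t_j\xi_j$,
$$w^Tx=\sum t_j\|\xi_j\|\ge\|x\|-\delta\ge\|x\|^2-\delta=1-3\delta.$$
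For $a=w/\|w\|^2$ we obtain
$$\|x-a\|^2-\big(1-\|w\|^{-2}\big)=\frac2{\|w\|^2}\big(1-w^Tx-\delta\|w\|^2\big)\le0.$$
Equality holds at the points $\xi_j/\|\xi_j\|$, which lie in $\Omega$. If $w=\sum\mu_j\xi_j$ with $\mu\ge0$, then $\|w\|^2=\sum\mu_j\|\xi_j\|$, so $a$ is a convex combination of these points. Hence no smaller ball contains them. ∎

The *sum-of-square-roots problem* asks whether $\sum_{i=1}^N\sqrt{d_i}\ge t$, for positive integers $d_i,t$ given in binary. To our knowledge, it is not known to lie in P or even in NP; see [1].

**Theorem 5.** *The sum-of-square-roots problem reduces in polynomial time to the following one. Given $n+1$ balls in $\mathbb R^n$ with rational data and a common interior point, and a rational $q$, decide whether $r^2\le q$. The dimension $n$ is part of the input. Moreover, for infinitely many $n$ there are such balls for which $r^2$ has algebraic degree at least $2^{n/13}$.*

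*Proof.* Put $L=2\max d_i$. We build one block of coordinates for each $d=d_i$. Using binary expansions, find integers $y_l$ and an integer vector $f$, with $O(\log L)$ terms each, such that
$$\sum_ly_l^2=L^2d-2d^2,\qquad\|f\|^2=2L^2d.$$
Let $v=(2d,y_1,-y_1,y_2,-y_2,\ldots)$ and $\xi=(v,f)$. Then $\sum v_j=2d$, $\|\xi\|=2L\sqrt d$, and all $v_j\le L\sqrt d$.

Let $f_1,f_2,\ldots$ be an orthogonal rational basis of $f^\perp$. As a basis of the block, take $\xi$, the vectors $(e_j,0)$ and the vectors $(0,f_l)$. The corresponding part of $w$ is
$$w_d=\Big(\mathbf 1,\ \mu f+\sum_l\frac{f_l}{\|f_l\|}\Big),\qquad\mu=\frac{2L\sqrt d-2d}{2L^2d}\in\Big[0,\frac1{L\sqrt d}\Big].$$
Its coefficients in this basis are $\mu$, $1-\mu v_j$ and $1/\|f_l\|$, all nonnegative. The block has dimension $n_d\ge4$, and
$$\|w_d\|^2=n_d-1+\mu^2\|f\|^2=n_d+1+\frac{2d}{L^2}-\frac{4\sqrt d}L.$$
In particular $\|w_d\|^2\ge3$.

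Take the orthogonal sum of the blocks, of total dimension $n$. Scale the basis by a positive rational so that its lengths sum to at most $\frac12$. This does not change $w$. Lemma 8 gives $n+1$ rational balls, with the origin in their interiors, for which
$$r^2=1-\Big(A-\frac4L\sum_{i=1}^N\sqrt{d_i}\Big)^{-1},\qquad A=n+N+\frac2{L^2}\sum_{i=1}^Nd_i.\tag{5}$$
The construction takes polynomial time. If $A-4t/L\le0$, then $\sum\sqrt{d_i}<t$, and we set $q=0$. Otherwise set $q=1-(A-4t/L)^{-1}$. In both cases $r^2\le q$ if and only if $\sum\sqrt{d_i}\ge t$.

For the last assertion, take distinct primes $d_i$. By (5), $r^2$ has degree $2^N$. Using Lagrange's four-square theorem in place of binary expansions makes $n_d\le13$, so $n\le13N$. ∎

Theorem 5 concerns exact answers in the bit model. It is compatible with the result of [20] for fixed $m-n$, read as a statement about solving the problem to a prescribed accuracy.

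## 6. Conclusion and remarks

The S-lemma of [4, 5, 14] can be carried beyond $n$ balls, at a cost that rises quickly. For $n\ge2$, the worst case needs one further ball when $m=n+1$ and $\binom n{\lfloor n/2\rfloor}$ when $m=n+2$. Linear equations among the multipliers keep the worst-case size polynomial in $n$ precisely while $m-n$ is bounded. For exact computation of the radius, an obstacle appears at the boundary proposed in [14], in the form of sum-of-square-roots hardness. We do not claim NP-hardness there.

The bounds on $\nu$ and $\ell$ apply to exact descriptions of all enclosing balls, built from functions whose Hessians are multiples of the identity. They do not cover semidefinite side constraints or approximate descriptions, and they are not bounds on running time. Although Theorem 3 is nearly sharp as a function of $\rho$, we have not determined the exponent of $\ell(n,n+k)$, which lies between $k/2$ and $k$.

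## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen, On the complexity of numerical analysis, SIAM J. Comput. 38 (2009).

[2] E. Balas, Intersection cuts—a new type of cutting planes for integer programming, Oper. Res. 19 (1971).

[3] M. L. Balinski, A. Russakoff, Faces of dual transportation polyhedra, Math. Programming Study 22 (1984).

[4] A. Beck, On the convexity of a class of quadratic mappings and its application to the problem of finding the smallest ball enclosing a given intersection of balls, J. Global Optim. 39 (2007).

[5] A. Beck, Convexity properties associated with nonconvex quadratic matrix functions and applications to quadratic programming, J. Optim. Theory Appl. 142 (2009).

[6] J. A. De Loera, J. Rambau, F. Santos, Triangulations, Springer, 2010.

[7] S. Fiorini, T. Rothvoß, H. R. Tiwary, Extended formulations for polygons, Discrete Comput. Geom. 48 (2012).

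[8] J. Heintz, M. Sieveking, Lower bounds for polynomials with algebraic coefficients, Theoret. Comput. Sci. 11 (1980).

[9] R. J. Hillestad, S. E. Jacobsen, Linear programs with an additional reverse convex constraint, Appl. Math. Optim. 6 (1980).

[10] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980).

[11] M. Kwan, L. Sauermann, Y. Zhao, Extension complexity of low-dimensional polytopes, Trans. Amer. Math. Soc. 375 (2022); arXiv:2006.08836.

[12] T. Lee, Z. Wei, The square root rank of the correlation polytope is exponential, arXiv:1411.6712.

[13] S. V. Lokam, Quadratic lower bounds on matrix rigidity, Proc. TAMC 2006.

[14] V.-B. Nguyen, H.-Q. Nguyen, A new separable property of the joint numerical range of quadratic functions and its applications to the Smallest Enclosing Ball Problem, arXiv:2501.15399.

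[15] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578.

[16] I. Pólik, T. Terlaky, A survey of the S-lemma, SIAM Rev. 49 (2007).

[17] A. Santana, S. S. Dey, The convex hull of a quadratic constraint over a polytope, SIAM J. Optim. 30 (2020); arXiv:1812.10160.

[18] V. Shoup, R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, Comput. Complexity 6 (1997).

[19] H. Tuy, Concave programming under linear constraints, Soviet Math. Dokl. 5 (1964).

[20] Y. Xia, M. Yang, S. Wang, Chebyshev center of the intersection of balls: complexity, relaxation and approximation, Math. Program. 187 (2021); arXiv:1901.07645.
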